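# THE NUMBER OF SETS NEEDED BY THE MINIMAL TIME FUNCTION ASSOCIATED WITH A COLLECTION OF SETS ON FREE NILPOTENT GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study zigzag paths whose legs do not commute. Let $n$ be the dimension of the free nilpotent group of rank $d\ge2$ and step $k$, and let $M$ be the least number of horizontal legs whose endpoints fill an open set. Améndola, Friz and Sturmfels conjectured that $M=\lceil n/d\rceil$ for $k\ge3$. We prove this for $d=2$, and we prove its asymptotic form $M=(1+o(1))n/d$ as $d+k\to\infty$ with $k\ge3$. We also show that $\lceil n/2\rceil$ legs reach an open set for every smooth bracket generating system in dimension $n$ whose admissible vector fields form a finite-dimensional convex set. The results are applied to the domain and the Fréchet singular subdifferentials of the minimal time function.

**Keywords:** Minimal time function, Fréchet singular subdifferentials, Free nilpotent groups, Accessibility, Path signatures.

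## 1. Introduction and preliminaries

Let $\mathcal U=\{U_1,\dots,U_m\}$ be a collection of nonempty subsets of a normed space and let $\Omega$ be a target set. Nguyen and Qin [9] introduced the function

$$T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ u_i\in U_i,\ x+t_1u_1+\dots+t_mu_m\in\Omega\}.\tag{1.1}$$

It is the time needed to reach $\Omega$ along a zigzag with $m$ legs. Its Fréchet singular subdifferentials were computed in [7]. For the classical case $m=1$, see [5], [8].

When the sets $U_i$ are convex, (1.1) is just the classical minimal time function with dynamics $\operatorname{conv}(U_1\cup\dots\cup U_m)$, because translations commute. Extra legs do matter when the directions are noncommuting vector fields. The first question is then how many legs are needed before the function is finite on an open set.

The standard model for this question is the free nilpotent Lie algebra
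$$\mathfrak g=V_1\oplus\dots\oplus V_k,\qquad V:=V_1=\mathbb R^d,\quad d\ge2,$$
with its simply connected group $G$, of dimension $n$. For $U_i\subset V$ and $\Omega\subset G$, put

$$T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ u_i\in U_i,\ x\,e^{t_1u_1}\cdots e^{t_mu_m}\in\Omega\}.\tag{1.2}$$

If $\Omega=\{1\}$ and each $U_i$ is a neighbourhood of $0$, the domain of (1.2) is the image $\Sigma_m$ of the polynomial map
$$\Phi:V^m\to G,\qquad \Phi(v_1,\dots,v_m):=e^{v_1}\cdots e^{v_m}.$$
We write
$$a_m:=\dim\Sigma_m,\qquad M:=\min\{m:a_m=n\}.$$

Counting parameters gives $M\ge n/d$, while Krener's theorem [6] gives $M\le n$. The set $\Sigma_m$ also consists of the truncated signatures of piecewise linear paths with $m$ segments. In that language, Améndola, Friz and Sturmfels [2, Conjecture 6.10] conjectured that
$$M=\lceil n/d\rceil\qquad\text{for }k\ge3.\tag{1.3}$$
For $k=2$ one has instead $M=d$, although $n/d=(d+1)/2$; see [2]. The evidence for (1.3) known to us consists of computations for small $d,k$ in [2] and the identifiability of paths with at most $d$ segments [10].

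This paper proves the following results, in which $C$ is an absolute constant.

- If $d=2$, then $a_m=\min\{2m,n\}$ for all $m$ and $k$, so (1.3) holds. This comes from a theorem on smooth systems with convex control sets, which halves Krener's bound (Section 2).
- For all $d\ge2$ and $k\ge3$, we have $n/d\le M\le\big(1+C(d+k)^{-1/12}\big)n/d$ (Theorem 3.2).
- For fixed $d$, we have $a_m=md$ for all $m\le(1-o(1))n/d$ as $k\to\infty$ (Theorem 3.1).

We do not prove the exact equality (1.3) for $d\ge3$, and we do not treat the part of the conjecture in [2] that concerns polynomial paths.

In the commutative setting, the analogous problem is to find the dimensions of secant varieties [1], [3], [12]. The arguments used there permute the summands, which is impossible here. Our main substitute is to compare adding a leg at the beginning of a zigzag with adding one at its end. This shows that the graded tangent space of $\Sigma_m$ is almost an ideal (Lemma 3.4).

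We now fix notation. Let $\pi_j:\mathfrak g\to V_j$ be the projection and let $\mathfrak g_{\le j}:=V_1\oplus\dots\oplus V_j$. The dilation $\delta_t$ multiplies $V_j$ by $t^j$. The action of $GL(V)$ on $V$ extends to automorphisms of $\mathfrak g$. We write $n(j)$, $a_m(j)$, $M(j)$ for the quantities belonging to rank $d$ and step $j$. Witt's formula $\sum_{s\mid j}s\dim V_s=d^j$ (see [11]) gives
$$n(j)\ge d^j/j.\tag{1.4}$$

We identify tangent spaces of $G$ with $\mathfrak g$ by right translations. For $\gamma=(v_1,\dots,v_m)$,
$$d\Phi(\gamma)\xi=\sum_{i=1}^m\operatorname{Ad}(e^{v_1}\cdots e^{v_{i-1}})\,\theta(v_i)\xi_i,\qquad \theta(v):=\int_0^1e^{s\operatorname{ad}v}\,ds.$$
Let $L(\gamma)\subset\mathfrak g$ be the image of $d\Phi(\gamma)$. For $t\ne0$ and $A\in GL(V)$,
$$L(\alpha,\beta)=L(\alpha)+\operatorname{Ad}(\Phi(\alpha))L(\beta),\qquad L(t\gamma)=\delta_tL(\gamma),\qquad L(A\gamma)=AL(\gamma).\tag{1.5}$$

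*Generic* means outside a proper algebraic subset. Thus $a_m=\max_\gamma\dim L(\gamma)$, and the maximum is attained for generic $\gamma$. Sums and intersections of column spaces of polynomial matrices generically have constant dimension, and they define rational maps into Grassmannians. When subspaces converge in Grassmannians, the dimension of their sum cannot increase in the limit, and that of their intersection cannot decrease.

Finally, for $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the Fréchet singular subdifferential $\hat\partial^\infty f(x)$ is the set of all $\zeta$ such that $(\zeta,0)$ is a Fréchet normal to the epigraph of $f$ at $(x,f(x))$.

## 2. Zigzags of smooth control systems

In this section, $e^v$ denotes the time-one flow of a vector field $v$. The proof of the first result refines Krener's argument. It is a noncommutative counterpart of Palatini's lemma on secant varieties (see [1], [12]).

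**Theorem 2.1.** *Let $U$ be a convex set of smooth vector fields on an $n$-dimensional manifold. Assume that $U$ spans a finite-dimensional space and is bracket generating at every point. Then, for every point $x$, every $\tau>0$ and every $m\ge1$, the set*
$$\{e^{t_mu_m}\circ\dots\circ e^{t_1u_1}(x):\ u_i\in U,\ t_i>0,\ t_1+\dots+t_m<\tau\}$$
*contains a submanifold of dimension $\min\{2m,n\}$. In particular, it has nonempty interior for $m=\lceil n/2\rceil$.*

*Proof.* Let $f_1,\dots,f_p\in U$ be a basis of $\mathcal V:=\operatorname{span}U$, and put
$$O:=\Big\{\sum_ic_if_i:\ c_i>0,\ \sum_ic_i<\tau/m\Big\}.$$
The set $O$ is open in $\mathcal V$. By convexity, its elements have the form $tu$ with $u\in U$ and $0<t<\tau/m$.

Let $Y$ be a submanifold of dimension $a$. By induction, starting from $Y=\{x\}$, it suffices to show that $\Psi(v,y):=e^v(y)$ has rank at least $\min\{a+2,n\}$ at some point of $O\times Y$. This is clear if $a=n$, so let $a<n$.

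By the bracket condition, some $v_0\in O$ and $y_0\in Y$ satisfy $v_0(y_0)\notin T_{y_0}Y$. After scaling $v_0$ down, $\Psi$ is defined near $(v_0,y_0)$. We work in a neighbourhood where $v(y)\notin T_yY$. There
$$d\Psi(v,y)(cv,\eta)=De^v(y)\big(cv(y)+\eta\big),\qquad c\in\mathbb R,\ \eta\in T_yY,\tag{2.1}$$
so the rank is at least $a+1$.

Suppose that the rank equals $a+1<n$ throughout the neighbourhood. After shrinking the neighbourhood, $\Psi$ is a submersion onto a submanifold $Y'$ of dimension $a+1$. Fix $z\in Y'$ and put
$$K:=\{w\in\mathcal V:\ w(z)\in T_zY'\}.$$
The fibre $F:=\Psi^{-1}(z)$ has dimension $p-1$. For every $(v,y)\in F$ we have $v(z)=d\Psi(v,y)(v,0)\in T_zY'$, so $v\in K$.

Hence the linear space $K$ contains both $v$ and the projection of $T_{(v,y)}F$ to $\mathcal V$. By (2.1), this projection has dimension $p-1$ and does not contain $v$. Therefore $K=\mathcal V$. All fields of $\mathcal V$ are thus tangent to $Y'$, which contradicts the bracket condition. ∎

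If $\dim\mathcal V=2$, as for single-input systems with drift, the number $\lceil n/2\rceil$ is the least possible, since each leg has two parameters. Convexity cannot be dropped: if $U$ is finite, then $n$ legs are needed.

Applying the theorem to the left-invariant fields of $G$ gives the following.

**Corollary 2.1.** *If $d=2$, then $a_m=\min\{2m,n\}$ for all $m$ and $k$. In particular, $M=\lceil n/2\rceil$.*

## 3. The number of legs in free nilpotent groups

Put $a_0:=0$ and $\Delta_m:=a_m-a_{m-1}$. For $\gamma=(v_1,\dots,v_m)$, let $E_m(\gamma)$ be the projection of $\ker d\Phi(\gamma)$ to the first factor of $V^m$:
$$E_m(\gamma)=\{w\in V:\ \theta(v_1)w\in e^{\operatorname{ad}v_1}L(v_2,\dots,v_m)\}.\tag{3.1}$$
Generically, $\dim E_m=d-\Delta_m$.

**Lemma 3.1.** *We have $d=\Delta_1\ge\Delta_2\ge\cdots$. If $a_{m-1}<n$, then $v_1\notin E_m(\gamma)$ for generic $\gamma$, and so $\Delta_m\ge1$. Consequently,*
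$$M\le m+n-a_m\qquad\text{for all }m.\tag{3.2}$$

*Proof.* The map $\theta(v)$ is injective, so $\Delta_1=d$. Monotonicity follows from the inclusion $E_m(v_1,\dots,v_m)\subset E_{m+1}(v_1,\dots,v_{m+1})$.

Since $\theta(v_1)v_1=v_1=e^{\operatorname{ad}v_1}v_1$, we have $v_1\in E_m(\gamma)$ exactly when $v_1\in L(v_2,\dots,v_m)$. If this does not fail generically, then $V\subset L(\beta)$ for generic $\beta\in V^{m-1}$. The right-invariant fields defined by $V$ are then tangent to a submanifold of dimension $a_{m-1}$. Since $V$ generates $\mathfrak g$, it follows that $a_{m-1}=n$. ∎

Let $q=q(k)$ be the number of indices $m$ with $\Delta_m=d$. Thus $a_m=md$ exactly for $m\le q$. We first prove a rough bound for $q$.

**Lemma 3.2.** *We have $q\ge n/d^2$.*

*Proof.* We claim that $0<\Delta_m<d$ implies $\Delta_{m+q}<\Delta_m$. Given this, each positive value is taken by at most $q$ of the increments, so $n\le q(1+\dots+d)\le qd^2$.

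Suppose instead that $0<\Delta_m=\Delta_{m+q}<d$. Then, generically,
$$E_{m+q}(v_1,\dots,v_{m+q})=E_m(v_1,\dots,v_m)=:E.$$
Let $p\in\{1,\dots,m\}$ be the least integer such that the rational map $E$ depends only on $v_1,\dots,v_p$. We will use that the stabilizer in $GL(V)$ of a vector $v\ne0$ is transitive on $V\setminus\mathbb Rv$.

Assume that $p\ge2$, and consider the tail $\beta=(v_p,\dots,v_{m+q})$. It has more than $q$ and fewer than $m+q$ legs. By Lemma 3.1, the corresponding space $E'(\beta)$ given by (3.1) is generically nonzero and does not contain $v_p$.

Near a generic $\beta$, the map $\Phi$ has constant rank. Along each of its local fibres, $L(\beta)$ is constant, because it is the tangent space of the local image at one fixed point. By (1.5) and (3.1), $E$ is constant when $\beta$ moves along such a fibre and $v_1,\dots,v_{p-1}$ stay fixed. Hence the partial derivative of $E$ with respect to $v_p$ vanishes on $E'(\beta)$.

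Now fix generic $v_1,\dots,v_p$ and vary the later legs. This does not change the partial derivative. The span of the spaces $E'(\beta)$ so obtained is invariant under the stabilizer of $v_p$ and contains a vector outside $\mathbb Rv_p$. So this span is $V$. Thus $E$ does not depend on $v_p$, contrary to the choice of $p$.

Therefore $p=1$, and $E(v_1)$ is a nonzero subspace invariant under the stabilizer of $v_1$. Every such subspace contains $v_1$. This contradicts Lemma 3.1. ∎

The next lemma shows that a small increment forces the tangent space to contain many vectors of low degree.

**Lemma 3.3.** *Let $j\le k$ and $m,r\ge1$. If $\gamma\in V^m$ and $\dim L(\gamma)=a_m$, then*
$$\dim\big(L(\gamma)\cap\mathfrak g_{\le j}\big)\ge a_r(j)-r\Delta_{m+1}.$$

*Proof.* For generic $\alpha\in V^r$, the projection of $L(\alpha)$ to $\mathfrak g_{\le j}$ has dimension $a_r(j)$. Choose a subspace $S\subset L(\alpha)$ of this dimension on which the projection is injective.

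As $t\to0$, the spaces $\delta_tS$ converge to the space $S_0$ spanned by the lowest homogeneous components of the elements of $S$. We have $S_0\subset\mathfrak g_{\le j}$ and $\dim S_0=a_r(j)$. By (1.5),
$$\delta_tS+\operatorname{Ad}(\Phi(t\alpha))L(\gamma)\subset L(t\alpha,\gamma).$$
Letting $t\to0$ and using Lemma 3.1, we get
$$\dim(S_0+L(\gamma))\le a_{m+r}\le a_m+r\Delta_{m+1}.$$
Hence $\dim(S_0\cap L(\gamma))\ge a_r(j)-r\Delta_{m+1}$. ∎

For generic $\gamma\in V^m$, define
$$P_j:=\pi_j\big(L(\gamma)\cap\mathfrak g_{\le j}\big),\qquad P:=P_1\oplus\dots\oplus P_k,\qquad P_{\le j}:=P_1\oplus\dots\oplus P_j.$$
A basis of $L(\gamma)$ adapted to the filtration $(\mathfrak g_{\le j})$ shows that
$$\dim P_{\le j}=\dim\big(L(\gamma)\cap\mathfrak g_{\le j}\big),\qquad \delta_tL(\gamma)\to P\quad\text{as }t\to\infty.$$
The key fact is that $P$ fails to be an ideal only by an amount independent of $m$ and $k$.

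**Lemma 3.4.** *For every $v\in V$ and every $j<k$,*
$$\dim\big(([v,P_j]+P_{j+1})/P_{j+1}\big)\le d.$$

*Proof.* Let $\phi_m$ be the generic value of $\dim(L(\gamma)\cap\mathfrak g_{\le j})$ on $V^m$. Adding a leg at the end gives $L(\gamma,v)\supset L(\gamma)$, so $\phi_{m+1}\ge\phi_m$. Adding a leg at the beginning gives a space $L(v,\gamma)$ that contains $e^{\operatorname{ad}v}L(\gamma)$ with codimension at most $d$. Hence, for generic $(v,\gamma)$,
$$\dim\big(e^{\operatorname{ad}v}L(\gamma)\cap\mathfrak g_{\le j}\big)\ge\phi_{m+1}-d\ge\phi_m-d.$$

By semicontinuity, the bound $\phi_m-d$ holds for every $v$ and every $\gamma$ with $\dim L(\gamma)=a_m$. Take $\gamma$ generic, replace it by $t\gamma$ and let $t\to\infty$. This yields
$$\dim Q\ge\dim P_{\le j}-d,\qquad\text{where }Q:=\{y\in P:\ e^{\operatorname{ad}v}y\in\mathfrak g_{\le j}\}.$$

Consider the linear map
$$\psi:P_{\le j}\to V_{j+1}/P_{j+1},\qquad\psi(z):=\pi_{j+1}(e^{\operatorname{ad}v}z)+P_{j+1}.$$
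Let $y\in Q$, and let $z\in P_{\le j}$ be its part of degree at most $j$. Then
$$0=\pi_{j+1}(e^{\operatorname{ad}v}y)=\pi_{j+1}y+\pi_{j+1}(e^{\operatorname{ad}v}z),$$
so $\psi(z)=0$. Moreover, $z=0$ forces $y=0$, because $e^{\operatorname{ad}v}$ preserves $V_{j+1}\oplus\dots\oplus V_k$.

Thus $\dim\ker\psi\ge\dim Q$, and $\psi$ has rank at most $d$. On $P_j$, the map $\psi$ is induced by $\operatorname{ad}v$, which proves the lemma. ∎

Together, the last two lemmas show that increments can be small only when $\Sigma_m$ has nearly full dimension.

**Proposition 3.1.** *Let $2\le j\le k$ and $m,r\ge1$. If $0<\sigma\le a_r(j)-r\Delta_{m+1}$, then*
$$n-a_m\le16\,kn\left[\exp\Big(-\frac{\sigma k}{j^2d^j}\Big)+\frac{jd}{\sigma}\right].\tag{3.3}$$

*Proof.* By Lemma 3.3, there is $i\le j$ with $\dim P_i\ge\sigma/j$. Put $\rho:=\sigma/(jd^j)$. Then
$$\rho\le\frac{\dim P_i}{d^i}\le1,\qquad d^{-i}\le\frac j\sigma.$$
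Let $I=\bigoplus_sI_s$ be the ideal generated by $P_i$. Thus $I_s=0$ for $s<i$, $I_i=P_i$, and $I_{s+1}=[V,I_s]$ for $s\ge i$.

First, $I$ is almost contained in $P$. Put $c_s:=\dim((I_s+P_s)/P_s)$. Then $c_s=0$ for $s\le i$. Lemma 3.4, applied to a basis of $V$, gives $c_{s+1}\le dc_s+d^2$. Hence
$$c_s\le2d^{s-i+1}\le2d^s\,\frac{jd}\sigma.\tag{3.4}$$

Second, $I$ is large. By the Poincaré–Birkhoff–Witt theorem [11], $V_s/I_s$ embeds in the degree $s$ part of the quotient of the tensor algebra of $V$ by the two-sided ideal generated by $P_i$. Write $s=bi+b'$ with $0\le b'<i$. That degree $s$ part is a quotient of $(V^{\otimes i}/P_i)^{\otimes b}\otimes V^{\otimes b'}$. Therefore
$$\dim(V_s/I_s)\le d^s(1-\rho)^{\lfloor s/i\rfloor}\le e\,\big(de^{-\rho/j}\big)^s.\tag{3.5}$$

Since $de^{-\rho/j}\ge2e^{-1/2}$, the bounds (3.5) for $s\le k$ sum to at most $16d^ke^{-\rho k/j}$. The bounds (3.4) sum to at most $4d^kjd/\sigma$. Finally,
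$$n-a_m=\sum_{s\le k}\dim(V_s/P_s)\le\sum_{s\le k}\big(\dim(V_s/I_s)+c_s\big),$$
and $d^k\le kn$ by (1.4). This gives (3.3). ∎

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For $d\ge2$ and $k\ge1$, put*
$$\varepsilon:=Ck\exp\big(-\tfrac12(k/d^2)^{1/4}\big).$$
*Then $a_m=md$ for every $m\le(1-\varepsilon)n/d$, and $M\le n/d+\varepsilon n$.*

*Proof.* Put $j:=\lfloor(k/d^2)^{1/4}\rfloor$. If $j\le2$, then $\varepsilon\ge1$ for $C\ge e^{3/2}$, and there is nothing to prove beyond $M\le n$. So let $j\ge3$.

Take $m=q(k)$ and $r=q(j)$. Then $\Delta_{m+1}\le d-1$ and $a_r(j)=rd$. By Lemma 3.2 and (1.4),
$$a_r(j)-r\Delta_{m+1}\ge r\ge d^{j-2}/j=:\sigma.$$
For this $\sigma$,
$$\frac{\sigma k}{j^2d^j}=\frac{k}{j^3d^2}\ge j,\qquad\frac{jd}\sigma=j^2d^{3-j}\le8j^22^{-j}.$$
Proposition 3.1 now gives $n-qd\le\varepsilon n$ for a suitable absolute $C$. The first assertion follows, and the second follows from (3.2). ∎

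In the range of Theorem 3.1, a generic zigzag with $m$ legs is determined by its endpoint up to finitely many possibilities.

When $d$ is large compared with $k$, a different argument is needed. We use blocks of legs of widely separated sizes, whose contributions to the top layer $V_k$ simply add. Step 3 below is the stationarity argument of Ådlandsvik [1] and of Blomenhofer and Casarotti [3].

**Proposition 3.2.** *Let $2\le k\le\ell<d$ and $D:=(\ell-k+2)(d-\ell)$. Then*
$$M(k)\le M(k-1)+\ell\Big(\frac{\dim V_k}{D}+D\Big).$$

*Proof.* For $\beta\in V^\ell$, put $S(\beta):=\pi_kL(\beta)$.

*Step 1. If $S(\beta_1)+\dots+S(\beta_R)=V_k$, then $M(k)\le M(k-1)+R\ell$.*

For $y\in L(\beta)$, we have $t^{-k}\delta_ty\to\pi_ky$ as $t\to\infty$, and $\pi_ky$ is central. By (1.5), for every zigzag $\gamma$, every subspace $B\subset\mathfrak g$ and all large $t$,
$$\dim\big(L(\gamma,t\beta)+B\big)\ge\dim\big(L(\gamma)+S(\beta)+B\big).\tag{3.6}$$
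Start with a zigzag $\gamma$ with $M(k-1)$ legs such that $L(\gamma)+V_k=\mathfrak g$. Append $t_1\beta_1,\dots,t_R\beta_R$ in turn. At the $i$-th stage, choose $t_i$ by (3.6) with $B=\sum_{i'>i}S(\beta_{i'})$. The resulting zigzag satisfies $L=\mathfrak g$.

*Step 2. If $Z\ne V_k$ is a $GL(V)$-invariant subspace of $V_k$, then $\dim((S(\beta)+Z)/Z)\ge D$ for generic $\beta$.*

It suffices to check this for one $\beta$. Let $x_1,\dots,x_d$ be a basis of $V$ and take $\beta=(x_1,\dots,x_\ell)$. For $k-1\le i\le\ell<s\le d$, the space $S(\beta)$ contains
$$y_{i,s}:=\pi_k\operatorname{Ad}(e^{x_1}\cdots e^{x_{i-1}})\theta(x_i)x_s.$$
The component of $y_{i,s}$ that is multilinear in $x_1,\dots,x_{k-2},x_i,x_s$ equals
$$z_{i,s}:=\tfrac12\operatorname{ad}x_1\cdots\operatorname{ad}x_{k-2}\,[x_i,x_s].$$
By continuity, $Z$ is invariant under all endomorphisms of $V$. The images of $z_{i,s}$ under these span $V_k$, so $z_{i,s}\notin Z$.

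Suppose that a nontrivial combination $\sum c_{i,s}y_{i,s}$ lies in $Z$. Choose $s$ for which some coefficient is nonzero, and the largest $i$ with $c_{i,s}\ne0$. The component of the combination in the multidegree of $z_{i,s}$ is $c_{i,s}z_{i,s}$. Since $Z$ is invariant under diagonal matrices, it contains this component, a contradiction. So the $D$ vectors $y_{i,s}$ are independent modulo $Z$.

*Step 3. At most $\dim V_k/D+D$ generic spaces $S(\beta_i)$ are needed to span $V_k$.*

Let $b_R$ be the increase in dimension caused by the $R$-th generic space. By symmetry, $b_R$ is the codimension in $S(\beta_1)$ of
$$H_R:=S(\beta_1)\cap\big(S(\beta_2)+\dots+S(\beta_R)\big).$$
In particular, $b_R$ is nonincreasing.

Suppose that $b_R=b_{R+1}$. Then $H_{R+1}=H_R$ generically. The rational map $H_{R+1}$ is symmetric in $\beta_2,\dots,\beta_{R+1}$ and independent of $\beta_{R+1}$. So it depends on $\beta_1$ alone. Let $Z$ be the span of its generic values. Then $Z$ is $GL(V)$-invariant and, generically,
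$$Z\subset S(\beta_2)+\dots+S(\beta_R),\qquad S(\beta_1)\cap Z=H_R.$$
Either $Z=V_k$, and then $R-1$ spaces already span $V_k$, or Step 2 gives $b_R\ge D$.

Thus no increment smaller than $D$ is repeated before $V_k$ is spanned. At most $\dim V_k/D$ increments are $D$ or larger. This proves Step 3, and Step 1 completes the proof. ∎

We can now prove the main result.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $k\ge3$,*
$$\frac nd\le M\le\Big(1+\frac C{(d+k)^{1/12}}\Big)\frac nd.$$

*Proof.* Only the upper bound needs proof. Below, $c,C,C_1$ are positive absolute constants, and $d_0\ge36$ is a sufficiently large absolute constant.

*Case 1: $d\ge d_0$ and $k^2\le d$.* Put $\ell:=\lceil kd^{1/4}\rceil\le2d^{3/4}$. For $2\le s\le k$,
$$(1-3d^{-1/4})\,\ell d\le(\ell-s+2)(d-\ell)\le\ell d.$$
We add the estimates of Proposition 3.2 for the steps $2,\dots,k$ and use $M(1)=1$. This gives
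$$M\le\frac n{d(1-3d^{-1/4})}+k\ell^2d.$$
By (1.4), the last term divided by $n/d$ is at most
$$4k^4d^{5/2-k}\le4k^{10-2k}d^{-1/2}\le324\,d^{-1/2},$$
where we used $k\ge3$ and $d\ge k^2$. Hence, for some $C_1\ge1$,
$$M\le(1+C_1d^{-1/4})\,n/d.\tag{3.7}$$

*Case 2: $d\ge d_0$ and $d^{1/2}<k\le d^3$.* Here $k>6$. Put $\eta:=2C_1d^{-1/4}$, which is less than $1/2$ when $d_0$ is large. Let $m$ be the number of increments that exceed $(1-\eta)d$. Then
$$1\le m\le\frac n{(1-\eta)d},\qquad\Delta_{m+1}\le(1-\eta)d.$$
Take $j=6$ and $r=M(6)$. Case 1, applied in step $6$, gives $rd\le(1+\eta/2)n(6)$. Therefore
$$a_r(6)-r\Delta_{m+1}\ge\big(1-(1-\eta)(1+\eta/2)\big)n(6)\ge\eta d^6/12=:\sigma.$$
We have $k\le d^3$ and $\eta k\ge2d^{1/4}$, so Proposition 3.1 yields
$$n-a_m\le Cd^3n\big[\exp(-cd^{1/4})+d^{-19/4}\big]\le Cd^{-3/4}\,n/d.$$
By (3.2), we obtain $M\le(1+Cd^{-1/4})n/d$.

In Cases 1 and 2 we have $d+k\le2d^3$, so $d^{-1/4}\le C(d+k)^{-1/12}$, as required.

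*Case 3: $k>d^3$.* Theorem 3.1 gives $M\le(1+d\varepsilon)n/d$, where
$$d\varepsilon\le Ck^{4/3}\exp\big(-\tfrac12k^{1/12}\big)\le C(d+k)^{-1/12}.$$

Only the finitely many pairs with $d<d_0$ and $k\le d^3$ remain. They are covered by the bound $M\le n$ after enlarging $C$. ∎

## 4. Fréchet singular subdifferentials of the minimal time function

We identify $G$ with $\mathbb R^n$ through the exponential map. Let $|x|_{cc}$ be the Carnot–Carathéodory distance from $x$ to $1$. It is the minimal time with unit speed in $V$ and no restriction on the number of legs.

**Theorem 4.1.** *Let $U_1,\dots,U_m$ be bounded semialgebraic neighbourhoods of $0$ in $V$, let $\Omega=\{1\}$, and let $T=T_{\mathcal U,\Omega}$ be given by (1.2).*

*(i) At every point $x$ of $\operatorname{dom}T=\Sigma_m$ outside a semialgebraic set of dimension less than $a_m$, the set $\hat\partial^\infty T(x)$ is a linear space of dimension $n-a_m$. This dimension equals $\max\{n-2m,0\}$ if $d=2$, and it equals $n-md$ in the range of Theorem 3.1. It is zero exactly when $m\ge M$.*

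*(ii) If $m\ge2M$, then $T$ is finite everywhere. Moreover, $A^{-1}|x|_{cc}\le T(x)\le A|x|_{cc}$ for all $x$, with a constant $A$ depending on $G$ and $\mathcal U$.*

*Proof.* (i) The function $T$ is semialgebraic. By stratification [4], outside a semialgebraic set of dimension less than $a_m$, its domain is locally a $C^1$ manifold $Y$ of dimension $a_m$ on which $T$ is $C^1$. At such a point, the tangent cone of the epigraph is
$$\{(h,s):\ h\in T_xY,\ s\ge dT(x)h\}.$$
In finite dimensions, the Fréchet normal cone is the polar of the tangent cone. Hence $\hat\partial^\infty T(x)=(T_xY)^\perp$. The stated dimensions follow from Corollary 2.1, Theorem 3.1 and the definition of $M$.

(ii) The lower bound holds because the sets $U_i$ are bounded. For the upper bound, note that $\Phi$ maps some bounded subset of $V^M$ onto a nonempty open set $B$. Every point of the neighbourhood $BB^{-1}$ of $1$ is joined to $1$ by $2M$ legs of bounded size. So $T$ is bounded on that neighbourhood. Both $T$ and $|\cdot|_{cc}$ are homogeneous of degree one under $\delta_t$, $t>0$, which gives the upper bound. ∎

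In particular, for $k\ge3$ and $d+k\to\infty$, the number of sets needed for $T$ to be finite on an open set is $(1+o(1))n/d$, and $(2+o(1))n/d$ sets make it finite everywhere.
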